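# Implicit Bias of Sequential Interpolation for Rank-1 Linear Networks: Depth Costs One Sample per Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a deep rank-1 linear network selects a solution that is almost insensitive to the scale of the initialization. We ask what this insensitivity does when data arrive in batches and each batch is interpolated before the next is seen, so that the initialization is the only memory of the past. For noiseless Gaussian regression in dimension $d$ with batch size $b$, we prove that the potential gap to the ground truth contracts in expectation by the factor $1-\frac{b-1}{d-1}$, at every depth and from every balanced starting point. No smaller factor holds for all depths. For $b=1$, we determine the number of samples needed to reach error $\varepsilon$ up to universal constants. As the depth $L$ grows, it rises from $d\log(1/\varepsilon)$, through a regime of order $\sqrt{Ld}$ up to a logarithm, to $d/\varepsilon$. On a fixed dataset, a very deep network that fits one sample at a time first runs a perceptron on the signs of the labels. It then slowly descends a logarithmic loss, although it is trained only with the quadratic loss.

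## 1 Introduction

The implicit bias of gradient methods is usually described for a single training run: among all interpolating solutions, the algorithm returns the minimizer of some potential. Lyu and Zhu [1] found this potential for the rank-1 linear network

$$f(x)=w_L^TW_{L-1}\cdots W_1x=\theta^Tx,\qquad W_k=u_kv_k^T, \tag{1}$$

which has $N=2L-1$ trainable vectors. From a balanced initialization $\theta(0)$, gradient flow (GF) selects the interpolant that minimizes

$$V(\theta)=\frac{N}{N+1}\|\theta\|^{1+1/N}-\frac{\theta^T\theta(0)}{\|\theta(0)\|^{1-1/N}}. \tag{2}$$

They observed that, as the depth grows, $V$ retains the direction of $\theta(0)$ and loses its scale. They suggested that this may be a benefit of depth.

Suppose now that training is repeated. A batch of $b$ samples is fitted, and the result initializes the fit of the next batch. This is a standard model of continual learning, and for $L=1$ it is the block Kaczmarz method. Here the scale of the initialization is part of what has been learned. *What does a deep rank-1 network learn from a sequence of batches, and how many more samples does it need than a linear model?*

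**Our contributions.** We answer this question for rank-1 networks. With $N=L$, the results also cover balanced standard linear networks.

- On a fixed dataset with $b=1$, training at large depth has two phases (Theorem 1). The network first runs the reflection perceptron. Over order $N$ further steps, it follows the gradient flow of the variance of $\log(\text{label}/\text{prediction})$.

- On a Gaussian stream, depth costs at most one sample per batch. The network contracts at least as fast as linear regression with $b-1$ samples in dimension $d-1$, and this bound is sharp as $N\to\infty$ (Theorem 2).

- We give matching upper and lower bounds on the sample complexity, uniformly in depth, dimension and accuracy (Theorem 3). With two samples per batch it is of order $d\log(1/\varepsilon)$ at every depth. With one sample per batch it is of order
$$\sqrt{d(N+d)}\,\log\Big(1+\frac1\varepsilon\sqrt{\frac{d}{N+d}}\Big).$$

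**Organization.** Section 2 gives the setup. Section 3 treats fixed datasets, Section 4 treats Gaussian streams, and Section 5 concludes. All proofs are in the Appendix.

### Related Works

Potentials of the form (2) also appear in [2, 3], and convergence of time-warped mirror flows is studied in [4]. The closest earlier work is that of Shachaf, Brutzkus and Globerson [5]. They computed the outcome of a *single* fine-tuning step at finite and infinite depth, and showed that depth removes a scale mismatch between source and target. Our Eq. (5) is their formula. We study what happens when the step is iterated.

Sequential interpolation at depth one was analyzed in [6, 7]. Schliserman et al. [8] reduce weakly regularized continual learning in homogeneous networks to projections in parameter space. We use unregularized GF, which gives Bregman projections of $\theta$.

Random Bregman projections [9] and random line search [10] converge linearly under general conditions. Our objective has condition number $N$ at its minimum, so bounds based on the condition number deteriorate linearly with depth. For quadratic objectives, larger sketches are known to remove the effect of large eigenvalues [11]. This suggests the difference between $b=1$ and $b=2$ near the solution. Our bounds are global and uniform in depth, and the $d/\varepsilon$ regime has no quadratic counterpart.

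The reflection rule is due to Motzkin and Schoenberg [12]. Dasgupta, Kalai and Monteleoni [13] analyzed it as a perceptron on isotropic data. The logarithmic loss in Theorem 1 was introduced by Eigen, Puhrsch and Fergus [14] as an explicit objective in computer vision. To our knowledge, neither has been identified as an implicit effect of depth.

## 2 Preliminaries and Setup

**Notations.** A batch consists of $X\in\mathbb R^{b\times d}$, of rank $b<d$, and labels $y\in\mathbb R^b$. Its loss is $\mathcal L(\theta)=\frac1b\|X\theta-y\|^2$. We write $P$ for the orthogonal projection onto $\operatorname{row}(X)$ and $Q=I-P$. The letters $c,C$ denote positive universal constants that may change between lines. The symbol $\asymp$ means equality up to such constants.

**Rank-1 deep linear networks.** Put $v_L=w_L$. The network (1) is balanced if its $N$ vectors have equal norms and $u_k$ is parallel to $v_{k+1}$ for every $k$. GF preserves this property. For $\theta\ne0$ let

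$$e=\frac{\theta}{\|\theta\|},\qquad v=\|\theta\|^{1/N}e,\qquad \Psi(v)=\frac{\|v\|^{N+1}}{N+1}.$$

Then $\theta=\nabla\Psi(v)$, and $v=\pm v_1$. By [1, Appendix C.2], GF gives

$$\dot\theta=-\|\theta\|^{2-2/N}\big(I+(N-1)ee^T\big)\nabla\mathcal L(\theta),\quad\text{that is,}\quad \dot v=-\|v\|^{N-1}\nabla\mathcal L(\theta). \tag{3}$$

A balanced standard linear network with $N$ layers obeys the same equation [15], so we allow every integer $N\ge1$. The following is the dual form of the implicit bias (2).

**Lemma 1 (One batch).** *Suppose $Qv\neq0$, and let $\bar\theta$ satisfy $X\bar\theta=y$. Then GF started at $v$ converges to*

$$v_+=\arg\min\big\{\Psi(w)-\bar\theta^Tw:\ w\in v+\operatorname{row}(X)\big\}. \tag{4}$$

*Equivalently, $v_+$ is the unique vector with $Qv_+=Qv$ and $X\theta_+=y$, where $\theta_+=\nabla\Psi(v_+)$.*

**Definition 1 (Sequential interpolation).** *Given $\theta_0\ne0$ and batches $(X_t,y_t)_{t\ge1}$, let $\theta_t$ be the limit of GF on batch $t$ started at $\theta_{t-1}$.*

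In the degenerate case $Qv=0$, which has probability zero on Gaussian data, we take (4) as the definition of the update.

## 3 Implicit Bias on a Fixed Dataset

### 3.1 Depth suppresses the magnitude of the labels

**Proposition 1 (One step at large depth).** *Let $y\neq0$ and $Qe\ne0$, and let $\hat\theta$ be the minimum norm solution of $X\theta=y$.*

*(a) Multiplying $y$ by $\lambda>0$ rotates the new direction $e_+$ by an angle of at most $|\log\lambda|/(2\sqrt N)$.*

*(b) (Shachaf et al. [5].) If $Pe\ne0$, then as $N\to\infty$, locally uniformly in $\theta$,*

$$e_+\to Qe+\|Pe\|\frac{\hat\theta}{\|\hat\theta\|},\qquad \|\theta_+\|\to\frac{\|\hat\theta\|}{\|Pe\|}. \tag{5}$$

For a single sample with $\|x\|=1$, the limiting update is

$$e_+=\begin{cases}e,& y\,x^Te>0,\\ e-2(x^Te)x,& y\,x^Te<0.\end{cases} \tag{6}$$

This is the reflection perceptron. The magnitude of the label is stored entirely in $\|\theta_+\|$, which the next sample overwrites.

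### 3.2 The two phases of training

Fix samples $(x_i,y_i)_{i\le n}$ with $\|x_i\|=1$. Assume only that the cone

$$\mathcal C=\{w:\ y_i\,x_i^Tw>0\text{ for all }i\}$$

is nonempty. This holds whenever the labels are nonzero and can be interpolated. On $\mathcal C$ define

$$\ell_i(w)=\log\frac{y_i}{x_i^Tw},\qquad \mathcal E(w)=\frac1{2n}\sum_{i=1}^n\Big(\ell_i(w)-\frac1n\sum_{j=1}^n\ell_j(w)\Big)^2. \tag{7}$$

**Theorem 1 (Perceptron, then logarithmic loss).** *Let batch $t$ be the single sample $i_t$, where the $i_t$ are independent and uniform. For almost every $\theta_0$ and almost every index sequence, the following hold as $N\to\infty$.*

*(a) For each fixed $t$, $e_t$ converges to the $t$-th iterate of (6). From some finite time $t_0\ge1$ on, these iterates equal a point $e^\circ\in\mathcal C$.*

*(b) The solution of $\dot{\bar e}=-\nabla\mathcal E(\bar e)$, $\bar e(0)=e^\circ$, exists for all positive times, and for every $T>0$,*

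$$\sup_{t_0\le t\le TN}\|e_t-\bar e(t/N)\|\to0.$$

**Effects of depth on forgetting.** In the second phase, the prediction on sample $j$ is exactly $y_j\exp(\ell_{i_t}(e_t)-\ell_j(e_t))$. The zeros of $\mathcal E$ are equilibria, so the flow cannot reach them in finite time. If $\mathcal E(e^\circ)>0$, the training error therefore stays bounded away from zero on $[t_0,TN]$, for every fixed $T$. This also applies to orthogonal samples, which a linear model fits after one visit to each.

## 4 The Price of Depth on a Gaussian Stream

Let the $X_t$ have independent standard Gaussian entries, and let $y_t=X_t\theta^*$. The update is positively homogeneous in $(\theta,y)$, so we normalize $\|\theta^*\|=1$. We measure progress by

$$D(v)=\Psi(v)-v^T\theta^*+\frac{N}{N+1}. \tag{8}$$

This is the gap $V(\theta^*)-V(\theta)$ for the potential (2) with $\theta(0)=\theta$. By Lemma 1, each step minimizes $D$ over $v+\operatorname{row}(X)$. Thus $D_t=D(v_t)$ never increases, and the update is at least as good as any trial point in that set.

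If $\phi$ is the angle between $\theta$ and $\theta^*$, then (Appendix B)

$$D(v)\ge\tfrac12\|v-\theta^*\|^2\ge\tfrac12\sin^2\phi. \tag{9}$$

**Theorem 2 (Depth costs one sample per batch).** *For all $N\ge1$, $1\le b<d$ and $v\neq0$,*

$$\mathbb E\,D(v_+)\le\Big(1-\frac{b-1}{d-1}\Big)D(v).$$

*For every $b$ and $d$, this is the smallest factor valid for all $N$ and $v$.*

**Comparison with linear regression.** For $N=1$ the factor is exactly $1-b/d$. A very deep network spends one equation of each batch on refitting its norm. The other $b-1$ equations act on the $d-1$ coordinates of its direction. For $b=1$ the theorem gives no contraction, and the rate depends on the depth.

Define the sample complexity and the crossover scale

$$n_b(\varepsilon)=b\cdot\min\big\{t:\ \mathbb P(\|\theta_t-\theta^*\|\le\varepsilon)\ge\tfrac12\big\},\qquad \mu=\sqrt{\frac d{N+d}}.$$

**Theorem 3 (Sample complexity at every depth).** *Let $d\ge7$, $N\ge1$ and $0<\varepsilon\le1/10$. Suppose $0<\|\theta_0\|\le N$ and $\sin\phi_0\ge1/2$. Then*

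$$n_1(\varepsilon)\asymp\frac d\mu\log\Big(1+\frac\mu\varepsilon\Big),\qquad\qquad n_b(\varepsilon)\asymp d\log\frac1\varepsilon\quad\text{for }2\le b\le d/2.$$

**Effects of depth.** The formula for $b=1$ has three regimes.

| Depth | Order of $n_1(\varepsilon)$ |
|---|---|
| $N\lesssim d$ | $d\log(1/\varepsilon)$ |
| $d\ll N\ll d/\varepsilon^2$ | $\sqrt{Nd}\,\log\frac{d}{N\varepsilon^2}$ |
| $N\gtrsim d/\varepsilon^2$ | $d/\varepsilon$ |

Two kinds of samples drive the progress. A fraction of order $\phi$ have the wrong predicted sign and trigger a reflection. A fraction of order $\mu$ are so nearly orthogonal to $e$ that a change of norm cannot absorb their residual. The proof shows that the angle shrinks at a relative rate of order $(\phi+\mu)/d$.

**Effects of initialization.** The condition on $\phi_0$ excludes a start that is already aligned with the ground truth. The lower bounds use no condition on $\|\theta_0\|$. They are proved for the angle, so rescaling the final predictor cannot improve them.

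## 5 Discussion & Conclusion

The insensitivity to scale that depth gives a rank-1 network has an exact cost in sequential training: at most one sample per batch, with equality in the worst case. With two or more samples per batch, this changes the sample complexity by at most a constant factor. With one sample per batch and sufficient depth, it turns regression into classification and replaces $\log(1/\varepsilon)$ by $1/\varepsilon$.

**Limitation.** We assume balanced initialization and exact interpolation of each batch. Section 4 assumes isotropic inputs and noiseless labels, and there the slowdown appears only once $N$ exceeds $d$. Theorem 1 covers order $N$ steps and does not describe the limit $t\to\infty$ at fixed depth.

## Appendix

Appendix A contains the proofs for Sections 2 and 3. Appendix B contains those for Section 4.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

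By (3), $Qv$ is constant, so $\|v\|\ge\|Qv\|>0$. The function $\Phi(w)=\Psi(w)-\bar\theta^Tw$ is strictly convex and coercive, and $\frac{d}{dt}\Phi(v)=-2\|v\|^{N-1}\mathcal L\le0$. The trajectory is therefore bounded.

Also $\dot{\mathcal L}\le-\|Qv\|^{2N-2}\|\nabla\mathcal L\|^2$. Since $X$ has full row rank, $\mathcal L\to0$. Every limit point thus lies in $v+\operatorname{row}(X)$ and satisfies $P\nabla\Phi=0$. These conditions characterize the unique minimizer in (4). ∎

### A.2 Proof of Proposition 1

Since $Qv_+=Qv$ and $P\theta_+=\hat\theta$, there is $\alpha\in(0,\pi/2)$ with

$$e_+=\cos\alpha\,\frac{Qe}{\|Qe\|}+\sin\alpha\,\frac{\hat\theta}{\|\hat\theta\|},\qquad \|v_+\|\cos\alpha=\|Qv\|,\qquad\|v_+\|^N\sin\alpha=\|\hat\theta\|.$$

Eliminating $\|v_+\|$ gives $\log\sin\alpha-N\log\cos\alpha=\log\|\hat\theta\|-N\log\|Qv\|$. Hence

$$\frac{d\alpha}{d\log\|\hat\theta\|}=\frac1{\cot\alpha+N\tan\alpha}\le\min\Big\{\frac1{2\sqrt N},\ \frac1{N\sin\alpha}\Big\}. \tag{10}$$

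This proves (a). The same relations give

$$\cos\alpha=\|Qe\|\big(\|\theta\|\sin\alpha/\|\hat\theta\|\big)^{1/N}.$$

If $Pe\ne0$, then $\limsup\cos\alpha\le\|Qe\|<1$, so $\sin\alpha$ stays away from zero. The last factor then tends to one, locally uniformly in $\theta$. This proves (b). ∎

### A.3 Proof of Theorem 1

**The first phase.** Exclude those $\theta_0$ that some finite product of the $n$ reflections maps to a vector parallel or orthogonal to some $x_i$. They form a null set. For the remaining $\theta_0$, Proposition 1(b) and induction give convergence for each fixed $t$.

Termination follows by the argument of [12]. Fix $w\in\mathcal C$ and put $\gamma=\min_i|x_i^Tw|>0$. Each reflection increases $w^Te$ by at least $\gamma\|e_+-e\|$. The iterates of (6) therefore have finite path length and converge to some $e^\circ$.

Any $x_i$ used in infinitely many reflections is orthogonal to $e^\circ$. So all sufficiently late reflections preserve the distance to $e^\circ$, and that distance must be zero. Every index recurs infinitely often, and no iterate is orthogonal to any $x_i$. Hence $e^\circ\in\mathcal C$.

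**The limiting flow.** The function $\mathcal E$ is invariant under positive scaling, so $\nabla\mathcal E(w)\perp w$. Its gradient also lies in the span of the $x_i$. The flow thus preserves $\|\bar e\|$ and the norm of the projection of $\bar e$ onto this span. In particular, $\max_i|x_i^T\bar e|$ is bounded below.

Since $\mathcal E$ does not increase, the ratios of the numbers $|x_i^T\bar e|$ stay bounded. Therefore $\bar e$ remains in a compact subset of $\mathcal C$ for all time. Let $\mathcal K\subset\mathcal C$ be a compact neighborhood of this set in the unit sphere.

**The second phase.** Suppose $t\ge t_0$ and $e=e_t\in\mathcal K$. Put $j=i_t$, $i=i_{t+1}$ and $z=x_i^Te$. Sample $j$ has just been fitted, so $\log\|\theta_t\|=\ell_j(e)$. Write $v_{t+1}=\|v_t\|(e+hx_i)$. Fitting sample $i$ means

$$\frac{N-1}2\log(1+2hz+h^2)+\log(1+h/z)=\ell_i(e)-\ell_j(e).$$

For $h=O(1/N)$, the left side is $Nhz+O(1/N)$, uniformly on $\mathcal K$. By the intermediate value theorem there is a root $h=(\ell_i-\ell_j)/(Nz)+O(N^{-2})$. It is the only root, by uniqueness in (4). Normalizing gives

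$$e_{t+1}=e_t+\frac1NH(e_t;i_t,i_{t+1})+O(N^{-2}),\qquad H(e;j,i)=\big(\ell_i(e)-\ell_j(e)\big)\Big(\frac{x_i}{x_i^Te}-e\Big).$$

The average of $H$ over all pairs $(j,i)$ is $-\nabla\mathcal E(e)$. Almost surely, every pair occurs among the $(i_t,i_{t+1})$ with limiting frequency $1/n^2$. Splitting $[0,T]$ into short intervals, on which $\bar e$ is nearly constant, shows that

$$\rho_N=\sup_{t_0\le t\le TN}\Big\|\frac1N\sum_{r=t_0}^{t-1}H\big(\bar e(r/N);i_r,i_{r+1}\big)-\big(\bar e(t/N)-e^\circ\big)\Big\|\to0.$$

Since $H$ is Lipschitz on $\mathcal K$, the discrete Grönwall inequality gives

$$\|e_t-\bar e(t/N)\|=O\big(\|e_{t_0}-e^\circ\|+\rho_N+1/N\big)$$

for $t_0\le t\le TN$, up to and including the first exit from $\mathcal K$. The right side tends to zero, so for large $N$ there is no exit. ∎

## B Proofs for Section 4

We write $\sigma=\sin\phi$. We have $\Psi(w)=F(\|w\|^2)$ for the convex function $F(q)=q^{(N+1)/2}/(N+1)$. The tangent inequality for $F$ gives

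$$\Psi(w')-\Psi(w)-\nabla\Psi(w)^T(w'-w)\ge\tfrac12\|w\|^{N-1}\|w'-w\|^2. \tag{11}$$

Taking $w=\theta^*$ proves the first inequality of (9). The second holds because $\sigma$ is the distance from $\theta^*$ to the line $\mathbb Re$.

### B.1 Proof of Theorem 2

**A trial point.** Let $p=\|Pe\|$ and $p_*=\|P\theta^*\|$, and consider

$$v'=Qv+\frac{p}{p_*}P\theta^*\ \in\ v+\operatorname{row}(X).$$

Its squared norm is $(1-p^2)\|v\|^2+p^2$. Convexity of $F$ gives $\Psi(v')\le(1-p^2)\Psi(v)+p^2/(N+1)$. Moreover $v'^T\theta^*=v^TQ\theta^*+pp_*$. Since $\mathbb EP=\frac bdI$,

$$\mathbb ED(v_+)\le\Big(1-\frac bd\Big)D(v)+\frac bd-\mathbb E\,pp_*=\Big(1-\frac bd\Big)D(v)+\frac12\mathbb E(p-p_*)^2. \tag{12}$$

**The error term.** Let $\gamma(\tau)$ be a unit-speed great circle with $\gamma(0)=\theta^*$ and $\gamma(\phi)=e$. The random function $f(\tau)=\|P\gamma(\tau)\|$ is stationary, Lipschitz and $\pi$-periodic. Write $f(\tau)=\sum_j\hat f_j\exp(2\mathrm ij\tau)$. Parseval's identity and $|\sin j\phi|\le|j|\sigma$ give

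$$\mathbb E(p-p_*)^2=\sum_j4\sin^2(j\phi)\,\mathbb E|\hat f_j|^2\le\sigma^2\sum_j4j^2\,\mathbb E|\hat f_j|^2=\sigma^2\,\mathbb Ef'(0)^2. \tag{13}$$

The spherical gradient of $w\mapsto\|Pw\|$ has squared norm $1-\|Pw\|^2$. By rotation invariance, the $d-1$ tangent directions contribute equally in expectation. Hence $\mathbb Ef'(0)^2=(1-b/d)/(d-1)$. Combining (12), (13) and (9),

$$\mathbb ED(v_+)\le\Big(1-\frac bd\Big)\Big(D(v)+\frac{\sigma^2}{2(d-1)}\Big)\le\frac{d-b}{d-1}D(v).$$

**Sharpness.** Take $\|\theta\|=1$, so that $D(v)=1-\cos\phi$ for every $N$. By (5), $D(v_+)\to1-e^TQ\theta^*-pp_*$ almost surely as $N\to\infty$. Since $0\le D(v_+)\le D(v)$, dominated convergence turns (12) into an equality in the limit. As $\phi\to0$, the ratio of the two sides of (13) tends to one, and so does $\sigma^2/(2D(v))$. ∎

### B.2 One-step bounds for a single sample

Let $b=1$, and normalize the sample so that $x$ is uniform on the unit sphere. Put $z=x^Te$. When $\sigma>0$, write

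$$x=ze+\sqrt{1-z^2}\,\omega,\qquad\zeta=\frac{\omega^T\theta^*}\sigma,\qquad y=z\cos\phi+\sigma\sqrt{1-z^2}\,\zeta, \tag{14}$$

where $\omega\perp e$ is a unit vector. The variables $z$ and $\zeta$ are independent. They are distributed as coordinates of uniform unit vectors in $\mathbb R^d$ and $\mathbb R^{d-1}$, respectively.

**Lemma 2 (Guaranteed progress).** *For $d\ge7$, every $N$ and every $v\ne0$, the gain $G=D(v)-\mathbb ED(v_+)$ satisfies*

$$G\ge\frac cd\,D\min\{1,\mu+\sqrt D\},\qquad D=D(v).$$

*Proof.* The standard formula for correlated Gaussians gives $\mathbb E|zy|=\frac2{\pi d}\big(\sin\phi+(\frac\pi2-\phi)\cos\phi\big)$. Thus (12) yields

$$d\,G\ge D-\frac{\sigma^2}2+\kappa(\phi),\qquad\kappa(\phi)=\frac{\sin^2\phi}2-1+\frac2\pi\Big(\sin\phi+\big(\tfrac\pi2-\phi\big)\cos\phi\Big).$$

We have $\kappa(0)=0$ and $\kappa(\pi-\phi)=\kappa(\phi)$. The derivative $\kappa'(\phi)=\sin\phi\,(\cos\phi-1+2\phi/\pi)$ is positive on $(0,\pi/2)$ and asymptotic to $2\phi^2/\pi$ at zero. Hence $\kappa\ge c\sigma^3$.

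If $D\ge\sigma^2$, then $G\ge D/(2d)$ and we are done. Otherwise, (9) gives $G\ge c\sigma^3/d\ge cD^{3/2}/d$, and it remains to show $G\ge c\mu D/d$. This also follows from $G\ge c\sigma^3/d$ if $\sigma>\mu/4$. So assume $D<\sigma^2\le\mu^2/16$.

Put $a=\|v\|$ and $s=a^N$. By (9), $a\in[1/2,3/2]$. The derivative of $D$ at $v$ in direction $x$ is $sz-y$. Its second derivative in that direction at a point $w$ is

$$\|w\|^{N-1}\Big(1+(N-1)\frac{(x^Tw)^2}{\|w\|^2}\Big). \tag{15}$$

*Case $s\ge2$.* Use the trial point $v-\lambda azx$ with $\lambda=\mu^2/6$. Along the segment from $v$ to this point, both $\|w\|$ and $|x^Tw|/\|w\|$ decrease. So (15) is at most $a^{N-1}(1+Nz^2)$. Using $\mathbb Ez^2=1/d$, $\mathbb Ezy\le1/d$ and $\mathbb Ez^4\le3/d^2$,

$$G\ge\frac{\lambda a(s-1)}d-\frac{\lambda^2as}{2d}\Big(1+\frac{3N}d\Big)\ge\frac{as}{2d}\Big(\lambda-\frac{3\lambda^2}{\mu^2}\Big)\ge\frac{\mu^2}{12d}\ge\frac{\mu D}{12d}.$$

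*Case $s<2$.* Let $r=\sigma\sqrt{1-z^2}\,\zeta$ and $A=\{|z|\le\mu/\sqrt d,\ |\zeta|\le3/\sqrt d\}$. Use the trial point $v+\lambda r\mathbf 1_Ax$ with $\lambda\le1/3$. On $A$, the step has length at most $\frac14(N+d)^{-1/2}$. Every point $w$ of the segment then satisfies

$$|x^Tw|\le2/\sqrt N,\qquad \tfrac1{16}\le\|w\|^2\le a^2(1+16/N).$$

Since $a^{N-1}\le4$, (15) is bounded there by a universal constant $C_0$. We have $y-sz=r+z(\cos\phi-s)$, and $\mathbb E[rz\mathbf 1_A]=0$ by symmetry. Therefore

$$G\ge(\lambda-C_0\lambda^2/2)\,\mathbb E[r^2\mathbf 1_A].$$

On $A$ we have $1-z^2\ge1/2$. Also $\mathbb P(|z|\le\mu/\sqrt d)\ge c\mu$, and

$$\mathbb E\big[\zeta^2;\,|\zeta|\le3/\sqrt d\big]\ge\mathbb E\zeta^2-\tfrac d9\mathbb E\zeta^4\ge\tfrac2{3(d-1)}.$$

A small universal $\lambda$ now gives $G\ge c\mu\sigma^2/d\ge c\mu D/d$. ∎

The next lemma is the converse. It holds whatever the current norm of $\theta$ is.

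**Lemma 3 (No faster progress).** *For $d\ge7$, every $N$ and every $v\neq0$ with $\sigma>0$,*

$$\mathbb E\,\sigma_+^{-2}\le\sigma^{-2}\Big(1+\frac Cd(\mu+\sigma)\Big).$$

*Proof.* Replacing $(x,y)$ by $(-x,-y)$ if necessary, assume $z>0$. The new direction is

$$e_+=e\cos\beta+\omega\sin\beta,\qquad\beta=\alpha-\arcsin z,\qquad\alpha=\arcsin(x^Te_+).$$

Given $v$ and $z$, the angle $\alpha$ depends only on $y$. It has the sign of $y$, and $|\alpha|$ obeys (10) with $\|\hat\theta\|=|y|$. Decomposing $\theta^*$ into its parts inside and orthogonal to the plane of $e$ and $\omega$ gives

$$K:=\frac{\sigma^2}{\sigma_+^2}=\frac1{1-\zeta^2+g^2},\qquad g=\zeta\cos\beta-\cot\phi\sin\beta.$$

In particular,

$$\mathbb E[K\mid z]\le\mathbb E(1-\zeta^2)^{-1}=1+\frac1{d-4}. \tag{16}$$

This proves the lemma if $\sigma>1/2$ or $N\le d$. Assume neither holds. Set $z_0=M(\sigma/\sqrt d+1/\sqrt N)$, where $M\ge6$ is a universal constant chosen below. We claim that

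$$\mathbb E[K\mid z]\le1+\frac Cd\Big(\frac{z_0^2}{z^2}+\sigma^2\Big)\qquad\text{for }z\ge z_0. \tag{17}$$

The density of $z$ is at most $\sqrt d$, so $\mathbb E\min\{1,z_0^2/z^2\}\le2\sqrt d\,z_0\le C(\sigma+\mu)$. Thus (16) and (17) imply the lemma.

To prove (17), fix $z\ge z_0$. Expectations are now over $\zeta$. Put $J=(1-\zeta^2)^{-2}$. The density of $\zeta$ is proportional to $(1-\zeta^2)^{(d-4)/2}$, so for $d\ge7$,

$$\mathbb E[J|\zeta|^j]\le Cd^{-j/2},\qquad0\le j\le4.$$

Let $\beta_0$ be the value of $\beta$ for the label $y_0=z\cos\phi$. It does not depend on $\zeta$. Define $g_0$ and $K_0$ by replacing $\beta$ with $\beta_0$. Put $\eta=\cot\phi\sin\beta_0$ and $m=\min\{1,|\eta|\}$.

*Step 1: the rotation by $\beta_0$.* Let $\tilde K=(1-2\zeta\eta\cos\beta_0+\eta^2)^{-1}$. Both $K_0$ and $\eta^2\tilde K$ are at most $(1-\zeta^2)^{-1}$, so

$$K_0-\tilde K=K_0\tilde K\zeta^2\eta^2\tan^2\phi\le J\zeta^2\tan^2\phi.$$

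As a function of $\cos\beta_0$ with $\eta$ fixed, $\mathbb E\tilde K$ is even and convex. Hence

$$\mathbb E\tilde K\le\mathbb E(1-2\zeta\eta+\eta^2)^{-1}=S(|\eta|),$$

where $S(r)$ is the mean of $\|w\|^{-2}$ over a sphere of radius $r$ centered at a unit vector in $\mathbb R^k$, with $k=d-1\ge6$. The distributional Laplacian of $\|w\|^{-2}$ is the locally integrable function $-2(k-4)\|w\|^{-4}$. By the divergence theorem, $S'(r)$ is $r/k$ times its mean over the ball. Thus $S'(r)\le-\frac23r(1+r)^{-4}$. Since $S(0)=1$,

$$\mathbb EK_0\le1-\frac{m^2}{48}+\frac{C\sigma^2}d. \tag{18}$$

*Step 2: comparison with the true rotation.* We have $K-K_0=KK_0(g_0^2-g^2)$ and $KK_0\le J/(1+g_0^2)$. Also $\min\{1,|g_0|\}\le m+|\zeta|$. Therefore

$$K-K_0\le J\min\big\{(m+|\zeta|)^2,\ 2(m+|\zeta|)\,|g-g_0|\big\}. \tag{19}$$

On the event $B=\{\sigma|\zeta|>z/4\}$, use the first bound and $\mathbf 1_B\le16\sigma^2\zeta^2/z^2$. This contributes at most $C\frac{\sigma^2}{dz^2}(m^2+1/d)$ to the expectation.

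Off $B$, the labels $y$ and $y_0$ have the same sign, and $|\log(y/y_0)|\le2\sigma|\zeta|/z\le1/2$. Since $|\partial g/\partial\beta|\le1/\sigma$, the first bound in (10) gives

$$|g-g_0|\le\Lambda|\zeta|,\qquad\Lambda=\frac1{\sqrt N\,z}. \tag{20}$$

The second bound in (19) then contributes at most $C\Lambda(m^2+1/d)$. With (18), we obtain

$$\mathbb EK\le1-\frac{m^2}{48}+\frac{C\sigma^2}d+C\Big(\Lambda+\frac{\sigma^2}{dz^2}\Big)\Big(m^2+\frac1d\Big), \tag{21}$$

where $C$ does not depend on $M$.

*Step 3: conclusion.* Since $z\ge z_0$, we have $\Lambda+\sigma^2/(dz^2)\le2/M$. If $m^2\ge1/d$ and $M$ is large enough, the last term of (21) is at most $m^2/48$. This gives (17).

Suppose instead that $m^2<1/d$. Then $|\sin\beta_0|=m|\tan\phi|\le2z/M$. Off $B$, every label between $y_0$ and $y$ has $|\beta-\beta_0|\le1/(4\sqrt N)\le z/M$. For all these labels,

$$|\sin\alpha|\ge z-|\sin\beta|\ge z-3z/M\ge z/2.$$

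The second bound in (10) now gives (20), and hence (21), with $\Lambda=4/(Nz^2)$. The last term of (21) is then at most $Cz_0^2/(dz^2)$. This proves (17). ∎

### B.3 From the potential gap to the estimation error

**Lemma 4.** *There is a universal $c_1\in(0,1)$ with the following property. If $0<\varepsilon\le1$, $T\ge d/b$ is an integer, and $\mathbb ED_T\le(c_1\varepsilon)^2$, then $n_b(\varepsilon)\le2bT$.*

*Proof.* Put $\delta=c_1\varepsilon$. Some $t\in[T,2T)$ satisfies $\mathbb E[D_t-D_{t+1}]\le\delta^2/T\le\delta^2b/d$. Let $P$ be the projection of batch $t+1$, and let $\xi=\|v_{t+1}\|^{N-1}$.

Since $P\theta_{t+1}=P\theta^*$, (11) gives $D_t-D_{t+1}\ge\frac\xi2\|v_t-v_{t+1}\|^2$. Also $Pv_{t+1}=P\theta^*/\xi$. Hence

$$|\xi^{-1}-1|\,\|P\theta^*\|=\|P(v_{t+1}-\theta^*)\|\le\|P(v_t-\theta^*)\|+\sqrt{2(D_t-D_{t+1})/\xi}.$$

Each of the following four bounds fails with probability at most $1/8$:

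$$\|P\theta^*\|^2\ge\frac{cb}d,\qquad\|P(v_t-\theta^*)\|^2\le\frac{16\delta^2b}d,\qquad D_t-D_{t+1}\le\frac{8\delta^2b}d,\qquad\|v_{t+1}-\theta^*\|\le4\delta.$$

The first follows from the law $\mathrm{Beta}(\frac b2,\frac{d-b}2)$ of $\|P\theta^*\|^2$. The others follow from (9) and Markov's inequality.

When all four hold, $|\xi^{-1}-1|\le C\delta(1+\xi^{-1/2})$, so $|\xi^{-1/2}-1|\le C\delta$. For small $c_1$, it follows that $\|\theta_{t+1}-\theta^*\|=\|\xi v_{t+1}-\theta^*\|\le\varepsilon$. ∎

### B.4 Proof of Theorem 3

The assumption $\|\theta_0\|\le N$ gives $D_t\le D_0\le2N^{1/N}+1\le4$. Since $\sigma_t\le\|\theta_t-\theta^*\|$, any time $t$ with $\mathbb P(\|\theta_t-\theta^*\|\le\varepsilon)\ge1/2$ satisfies

$$\mathbb E\sigma_t^{-2}\ge\frac1{2\varepsilon^2}. \tag{22}$$

**Upper bound for $b=1$.** Let $\delta_t=(\mathbb ED_t)^{1/2}$. Lemma 2, the bound $D_t\le4$ and Jensen's inequality give $\delta_{t+1}^2\le\delta_t^2\big(1-\frac cd(\mu+\delta_t)\big)$. Therefore

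$$1+\frac\mu{\delta_{t+1}}\ge\Big(1+\frac\mu{\delta_t}\Big)\Big(1+\frac{c\mu}{2d}\Big).$$

So $\delta_T\le c_1\varepsilon$ for $T=\lceil C\frac d\mu\log(1+\mu/\varepsilon)\rceil\ge d$. Lemma 4 gives the upper bound.

**Lower bound for $b=1$.** Let $m_t=(\mathbb E\sigma_t^{-2})^{1/2}$, so $m_0\le2$. Lemma 3 and Jensen's inequality give $m_{t+1}^2\le m_t^2+\frac Cd(\mu m_t^2+m_t)$. Therefore

$$1+\mu m_{t+1}\le(1+\mu m_t)\Big(1+\frac{C\mu}{2d}\Big).$$

Since $\varepsilon\le1/10$, condition (22) requires

$$\frac{C\mu t}{2d}\ge\log\frac{1+\mu/(\sqrt2\,\varepsilon)}{1+2\mu}\ge\log\Big(1+\frac\mu{6\varepsilon}\Big)\ge\frac16\log\Big(1+\frac\mu\varepsilon\Big).$$

**Upper bound for $2\le b\le d/2$.** Theorem 2 gives $\mathbb ED_T\le4\exp(-bT/(2d))$. Apply Lemma 4 with $T=\lceil C\frac db\log(1/\varepsilon)\rceil$.

**Lower bound for $2\le b\le d/2$.** The vector $v_+$ lies in $\mathbb Re+\operatorname{row}(X)$. This is the sum of $\mathbb Re$ and a uniformly random $b$-dimensional subspace of $e^\perp$. Hence $\sigma_+^2\ge\sigma^2Z$, where $Z\sim\mathrm{Beta}(\frac{d-1-b}2,\frac b2)$ given $v$. We have

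$$\mathbb EZ^{-1}=1+\frac b{d-3-b}\le1+\frac{14b}d.$$

It follows that $\mathbb E\sigma_t^{-2}\le4\exp(14bt/d)$. Condition (22) then requires $bt\ge\frac d{14}\log(1/\varepsilon)$. ∎
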